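# WORSE THAN CHANCE: WORST-CASE ACCURACY IN A CLOSED-LOOP MODEL OF MULTI-TURN CONVERSATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the closed-loop model of Anonymous (2027), an LLM selects one of $K$ user intents, responds accordingly, and reuses its responses as evidence with weight $\lambda>0$. Strong feedback is known to leave a positive error floor. We determine how high that floor can be. Under the model's maximum a posteriori (MAP) rule, accuracy averaged over the prior is at least $K^{-1-\lambda}$ at every horizon. This is tight up to a factor depending only on $\lambda$. We construct instances that satisfy all of the model's assumptions and have long-run accuracy $O(K^{-1-\lambda})$ for every true intent simultaneously, although single-turn inference is consistent. A conversation with a faithful user can therefore end polynomially below a blind guess. We then let the model sample its intent at temperature $\tau$. Unless $\tau$ lies strictly between $1$ and $\lambda$, the worst-case average accuracy over all priors and channels is $K^{-\gamma+o(1)}$, where $\gamma=1+\lambda-\tau$ for $\tau\le\lambda$ and $\gamma=\tau/\lambda$ for $\tau\ge\lambda$. For posterior sampling the exponent is $\max\{\lambda,1/\lambda\}$, so partially discounting the model's own history makes the worst case worse. Finally, $\tau=\lambda$ is the only temperature at which average accuracy never falls below chance.

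## 1 INTRODUCTION

Large language models (LLMs) solve a task less reliably when its requirements arrive over several turns than when they arrive together (Laban et al., 2026). Their own earlier responses are one source of these errors (Huang et al., 2026). Anonymous (2027) formalize this effect as closed-loop inference. The model scores $K$ candidate intents, responds under the best one, and adds the log-likelihood of that response to later scores with weight $\lambda$.

Their analysis shows that sufficiently strong feedback leaves a permanent gap between multi-turn and single-turn error, but it does not determine how large the gap can be. Their lower bound never exceeds $1-1/K$, the error of a blind guess. Their upper bound on the error requires an additional margin condition and depends on the instance. Chance is a natural candidate for the worst case: a model that commits to a random first guess and then ignores the user is right with probability $1/K$, as in the self-delusion example of Ortega et al. (2021). Appx. A discusses further related work.

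We show that the worst case is far below chance. Feedback can make the final answer depend on the user's messages in the wrong direction, whatever the user wants. There is also a limit to this effect, and under the MAP rule it depends only on $K$ and $\lambda$. Our contributions are:

- **Guarantees (Sec. 3).** Average accuracy under the MAP rule is at least $K^{-1-\lambda}$, for any strength of feedback and any horizon. We prove corresponding bounds for intents sampled at a temperature $\tau$ that is not strictly between $1$ and $\lambda$.
- **Worse-than-chance lock-in (Sec. 4).** Under all the assumptions of Anonymous (2027), long-run accuracy can be $O(K^{-1-\lambda})$ for every intent at once. The largest possible average degradation is thus $1-\Theta(K^{-1-\lambda})$.
- **Sampled intents (Sec. 5).** Further constructions match the exponents of Sec. 3, using a non-uniform prior when $0<\tau<\lambda$. Even with a uniform prior, every temperature other than $\tau=\lambda$ can fall below chance.
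- **Consequences for mitigation (Sec. 6).** Lowering $\lambda$ improves the worst case of the MAP rule, whereas lowering it within $(0,1]$ harms the worst case of posterior sampling.

## 2 CLOSED-LOOP INFERENCE AND ITS WORST-CASE ACCURACY

**Conversation model.** We use the model of Anonymous (2027). An *instance* consists of a set $\mathbb Z$ of $K$ intents, a positive prior $\pi$, user channels $p_{\mathrm U,t}(\cdot\mid z)$, and a response channel $p_{\mathrm A}(\cdot\mid z)$. Given the true intent $z^\star$, the user sends independent *shards* $U_t\sim p_{\mathrm U,t}(\cdot\mid z^\star)$. From the history $H_t=(U_1,A_1,\dots,A_{t-1},U_t)$, the model computes

$$s_t(z):=\pi(z)\prod_{i=1}^{t}p_{\mathrm U,i}(U_i\mid z)\prod_{i=1}^{t-1}p_{\mathrm A}(A_i\mid z)^{\lambda}.$$

It then selects an estimate $\hat z_t$ and responds with $A_t\sim p_{\mathrm A}(\cdot\mid\hat z_t)$. Throughout, $\lambda>0$.

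**Selecting an intent.** At temperature $\tau>0$, the model draws $\hat z_t$ from $q_t(z)\propto s_t(z)^{1/\tau}$ with fresh randomness. At $\tau=0$, we let $q_t$ be uniform on the maximizers of $s_t$. Thus $\tau=0$ is the MAP rule of Anonymous (2027), and $\tau=1$ samples from their power posterior. We call the latter *posterior sampling*.

**Accuracy.** Write $\mathbb P_z$ for the law of the conversation when $z^\star=z$, and define

$$a_T(z):=\mathbb P_z(\hat z_T=z),\qquad \bar a_T:=\sum_z\pi(z)\,a_T(z).$$

A uniformly random guess achieves $1/K$ on both measures, which we call *chance*. The single-turn estimator is the MAP estimate from $U_{1:T}$ alone. Its average accuracy is denoted $\bar a_T^{\rm single}$.

**Technical assumptions.** Our first assumption collects Assumps. 2.2–2.4 of Anonymous (2027) and imposes them for every choice of true intent.

**Assumption 2.1** (Regularity). There are constants $\underline\kappa,c>0$ and $\overline\kappa,M<\infty$ such that, for all $z\ne z'$:

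1. $\underline\kappa\le \mathrm{KL}(p_{\mathrm U,t}(\cdot\mid z)\,\|\,p_{\mathrm U,t}(\cdot\mid z'))\le\overline\kappa$ for all $t\ge2$;
2. $\mathrm{KL}(p_{\mathrm A}(\cdot\mid z)\,\|\,p_{\mathrm A}(\cdot\mid z'))\ge c$;
3. every shard and every response has log-likelihood ratio at most $M$ between $z$ and $z'$.

**Assumption 2.2** (Balanced start). The prior is uniform, and the law of $U_1$ does not depend on the intent.

An instance is *regular* if it satisfies Assump. 2.1, and *balanced* if it satisfies both assumptions. In a balanced instance all intents tie at turn one. The initial-ambiguity assumption of Anonymous (2027) then holds for every true intent, with $m=K$ tied intents. On every regular instance, single-turn accuracy tends to one for each intent, by Hoeffding's inequality.

**Research objective.** We study the worst-case long-run accuracy

$$\mathcal A(K,\lambda,\tau):=\inf_{\text{regular instances with }K\text{ intents}}\ \limsup_{T\to\infty}\bar a_T .$$

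Asymptotic notation refers to $K\to\infty$ with $\lambda$ and $\tau$ fixed. All our examples use finite alphabets. In the guarantees, sums over messages may be read as integrals of densities.

## 3 ACCURACY THAT FEEDBACK CANNOT REMOVE

We begin with two guarantees. Neither depends on $T$ or on the constants in Assump. 2.1.

**Low temperatures.** The first covers the MAP rule.

**Theorem 3.1** (Low-temperature guarantee). *If $0\le\tau\le\min\{1,\lambda\}$, then for every regular instance and every $T\ge1$,*

$$\bar a_T\ge K^{-(1+\lambda-\tau)}.$$

*For $\tau=0$, the stronger bound $\bar a_T\ge K^{-\lambda}\max_z\pi(z)$ holds.*

The proof is in Appx. C.2. For the MAP rule, the idea is to compare each intent with the sequence of estimates that the model actually used. Relative to that sequence, the leading score never decreases. An intent with little support from the user can therefore lead only if it explains the responses much better than the process that generated them. Each of these $K$ likelihood ratios has mean one, so the winner's ratio has mean at most $K$. The ratio enters the score with exponent $\lambda$, which gives the factor $K^{-\lambda}$.

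**High temperatures.** Here a guarantee holds for each intent separately.

**Theorem 3.2** (High-temperature guarantee). *Suppose $\tau\ge\max\{1,\lambda\}$, and let $q_0\propto\pi^{1/\tau}$. For every regular instance, every $T\ge1$ and every $z$,*

$$a_T(z)\ge q_0(z)^{\tau/\lambda},\qquad\text{and}\qquad \bar a_T\ge K^{-\tau/\lambda}.$$

The proof is in Appx. C.3. Both bounds in terms of $K$ are below chance unless $\tau=\lambda$. The next two sections show that this loss really occurs.

## 4 WORSE-THAN-CHANCE LOCK-IN UNDER THE MAP RULE

In this section $\tau=0$. Let $\alpha_{\rm err}:=\min_{z\ne z^\star}\mathrm{KL}(p_{\mathrm A}(\cdot\mid z)\,\|\,p_{\mathrm A}(\cdot\mid z^\star))$. Thm. 5.1 of Anonymous (2027) states that if $\lambda\alpha_{\rm err}>\overline\kappa$, the limiting gap from single-turn inference is at least $(1-1/m)\,p_{\rm lock}$, for an instance-dependent $p_{\rm lock}\in(0,1]$. Our first example lies within the scope of that theorem.

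**Theorem 4.1** (Below chance for every intent). *Let $\tau=0$, $K\ge6$ and $\varepsilon>0$. There is a balanced instance, with $\lambda\alpha_{\rm err}>\overline\kappa$ for every true intent, such that for every $z\in\mathbb Z$,*

$$\limsup_{T\to\infty}a_T(z)\le\big(\lfloor K/2\rfloor-1\big)^{-1-\lambda}+\varepsilon .$$

*Consequently, $K^{-1-\lambda}\le\mathcal A(K,\lambda,0)\le(2^{1+\lambda}+o(1))\,K^{-1-\lambda}$.*

The proof is in Appx. D.2. At $\lambda=1$, the weight that is Bayes-correct when responses come from the true intent, eight intents suffice to put every intent below chance. With $K=202$, the model is right at most about once in $10{,}000$ conversations, whatever the user wants.

**The mechanism.** The instance has two groups $B_0,B_1$ of about $n=K/2$ *specific* intents, and two *vague* intents $g_0,g_1$. One shard favors $B_j$ over $B_{1-j}$ with odds of about $n^\lambda$, and favors $g_j$ slightly more. Acting under $g_j$, the model produces a concrete guess from $B_{1-j}$. That guess is about $n$ times likelier under the intent it names than under $g_j$, which at weight $\lambda$ just overturns the shard. The model then confirms its guess forever. It is right only if the shard was misleading and the guess was lucky, and these events have probabilities of about $n^{-\lambda}$ and $1/n$.

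The two vague intents have arbitrarily small long-run accuracy in this example. The average in Thm. 3.1 therefore cannot be replaced by a minimum over intents.

**Informative shards and short conversations.** To accommodate a balanced start, Thm. 4.1 uses weak later shards. If the first shard may be informative, the effect appears at turn two and persists against a steadily informative user.

**Proposition 4.2** (Immediate lock-in). *Let $\tau=0$. For all large even $K$, there are regular instances with uniform prior, $M=O(\log K)$, and single-turn error at most $K(0.98)^T$, such that for every $z$ and every $T\ge2$:*

*(a) $a_T(z)=O(K^{-1-\lambda})$, in an instance whose shards are i.i.d. from turn two on;*

*(b) $a_T(z)=O(K^{-1-\lambda/2})$, in an instance whose shards are all i.i.d.*

The proof is in Appx. D.3. In both instances, $O(\log K)$ shards identify the intent with high probability when presented together.

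## 5 SAMPLED INTENTS AND THE SAFE TEMPERATURE

The examples of Sec. 4 exploit the MAP rule's commitment to a narrow leader. Sampling removes that commitment, but a response now multiplies $q_t(z)$ by $p_{\mathrm A}(A_t\mid z)^{\lambda/\tau}$ before normalization. The sampler underreacts to its own responses when $\tau>\lambda$, and overreacts when $\tau<\lambda$. Either error can take it below chance.

**Underreaction.** An underreacting sampler favors a vague intent whose responses resemble the average of many specific ones. It can do so even after the user has nearly ruled that intent out.

**Theorem 5.1** (Underreacting samplers). *Let $\tau>\lambda$. For all large $K$, there is a balanced instance such that*

$$\max_z\ \limsup_{T\to\infty}a_T(z)\le K^{-\tau/\lambda+o(1)}.$$

The proof is in Appx. E.1.

**Overreaction.** An overreacting sampler falls into a trap like that of Sec. 4 with constant probability. We make the escape probability polynomially small by arranging $O(\log K)$ traps on separate time scales.

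**Theorem 5.2** (Overreacting samplers). *Let $0<\tau<\lambda$. For all large $K$:*

*(a) there is a regular instance, with a non-uniform prior, such that $\limsup_T\bar a_T=O\big(K^{-(1+\lambda-\tau)}\log^\lambda K\big)$;*

*(b) there is a balanced instance such that $\limsup_T\bar a_T=O(K^{-1-d})$, where $d=d(\lambda,\tau)>0$.*

The proof is in Appx. E.2. Combining the examples with Sec. 3 gives the following.

**Corollary 5.3** (Worst-case exponent). *If $\tau\le\min\{1,\lambda\}$ or $\tau\ge\max\{1,\lambda\}$, then*

$$\mathcal A(K,\lambda,\tau)=K^{-\gamma+o(1)},\qquad \gamma=\begin{cases}1+\lambda-\tau,&\tau\le\lambda,\\ \tau/\lambda,&\tau\ge\lambda.\end{cases}$$

**Corollary 5.4** (The only safe temperature). *Fix any $\lambda>0$ and $\tau\ge0$. The bound $\bar a_T\ge1/K$ holds for all $K$, all $T$ and all balanced instances if and only if $\tau=\lambda$. In that case it holds for all regular instances.*

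Both are proved in Appx. E.3. Table 1 lists four cases that Cor. 5.3 covers completely.

Table 1: Worst-case accuracy is $K^{-\gamma+o(1)}$. Chance corresponds to $\gamma=1$.

| Setting | Exponent $\gamma$ |
|---|---|
| MAP rule ($\tau=0$) | $1+\lambda$ |
| Posterior sampling ($\tau=1$) | $\max\{\lambda,1/\lambda\}$ |
| Full feedback weight ($\lambda=1$) | $1+\lvert\tau-1\rvert$ |
| Matched temperature ($\tau=\lambda$) | $1$ |

## 6 IMPLICATIONS FOR MITIGATION

**Discounting model history.** Removing the model's responses from the score restores consistency. Reducing their weight has a less uniform effect. Under the MAP rule, the worst-case exponent improves as $\lambda$ decreases, although it stays above $1$. Under posterior sampling, the exponent is best at $\lambda=1$ and diverges as $\lambda\downarrow0$. This is a worst-case statement, and the bad instance depends on $\lambda$.

**Choosing the temperature.** Posterior sampling has a better worst-case exponent than the MAP rule exactly when $\lambda>(\sqrt5-1)/2$. By Cor. 5.4, a chance-level guarantee requires changing the temperature together with the feedback weight.

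**Deferring commitment.** Anonymous (2027) show that excluding the first $r$ responses gives an error bound that decays exponentially in $r$. Thm. 3.1 adds a bound that is positive for every $r$ and involves none of the constants in Assump. 2.1.

**Corollary 6.1** (Deferral). *Let $\tau=0$, and exclude the first $r\ge0$ responses from the score. On every regular instance, $\bar a_T\ge K^{-\lambda}\,\bar a^{\rm single}_{r+1}$ for all $T\ge r+1$.*

The proof is in Appx. F.

## 7 CONCLUSION

In the closed-loop model with the MAP rule, the worst-case average accuracy is $\Theta(K^{-1-\lambda})$. Reusing one's own responses can therefore be much worse than ignoring the user altogether. Sampling rules out below-chance average accuracy only when its temperature equals the feedback weight. Appx. B lists the cases that remain open.

## A RELATED WORK

**Self-generated evidence.** The conversation model and the existence of lock-in are due to Anonymous (2027). Our stability arguments use stopped supermartingales, as their Thm. 4.1 does. Ortega et al. (2021) explain how a sequence model deludes itself by conditioning on its own actions, and their minimal example has chance accuracy. We know of no earlier worse-than-chance example or tight worst-case accuracy bound for this loop.

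**Misspecified learning.** Esponda et al. (2021) and Fudenberg et al. (2021) characterize the long-run behavior of Bayesian agents whose actions affect their data. We instead bound the probability of selecting the truth, uniformly over instances. The closest results in spirit are those of Grünwald and Langford (2007) and Zhu and Srebro (2025) on the worst-case limiting error of minimum description length classifiers. Their data are exogenous, and the error comes from overfitting under misspecification.

**Maximizing versus sampling.** Poland and Hutter (2005) show that MAP prediction can have exponentially larger cumulative loss than Bayesian prediction. The case $\tau=0$ of our Lem. C.1 is an elementary inequality that they also use, and it is the step behind the be-the-leader argument (Kalai and Vempala, 2005). Tempered sampling as an interpolation between MAP and posterior sampling appears in iterated learning (Kirby et al., 2007). At $\tau=\lambda=1$, Thm. 3.2 reduces to the classical martingale properties of a posterior.

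## B DISCUSSION

**Scope.** Our examples are constructed instances of an abstract model. They limit what can be proved from its assumptions, and we make no claim about how often deployed LLMs behave this way. The temperature $\tau$ acts on the choice of intent and need not correspond to a token-level temperature.

**Open cases.** When $\tau$ lies strictly between $1$ and $\lambda$, our examples apply, but we have no matching guarantee. For $0<\tau<\lambda$, we do not determine the exponent over balanced instances. For the MAP rule, a factor $2^{1+\lambda}$ separates our bounds. With a uniform prior and fully i.i.d. shards, we only place the MAP exponent between $1+\lambda/2$ and $1+\lambda$.

## C PROOFS FOR SECTION 3

### C.1 Notation and two elementary lemmas

For a nonzero vector $s\ge0$ on $\mathbb Z$ and $\tau>0$, put

$$\|s\|:=\Big(\sum_z s(z)^{1/\tau}\Big)^{\tau},\qquad q[s]:=(s/\|s\|)^{1/\tau}.$$

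For $\tau=0$, put $\|s\|:=\max_z s(z)$ and let $q[s]$ be uniform on the maximizers. In both cases define $\mu[s]:=(s/\|s\|)^{1/\lambda}$. Then $q_t=q[s_t]$, and we write $\mu_t:=\mu[s_t]$. Note that $q_t\le\mu_t$ if $\tau\le\lambda$, and $q_t\ge\mu_t$ if $\tau\ge\lambda$.

Let $s_0^+:=\pi$ and $s_t^+:=s_t\,p_{\mathrm A}(A_t\mid\cdot)^\lambda$. Under every true intent, the law of $A_t$ given $H_t$ is

$$\bar p_{\mathrm A,t}:=\sum_z q_t(z)\,p_{\mathrm A}(\cdot\mid z).$$

**Lemma C.1** (One update). *Let $f>0$ on $\mathbb Z$, let $\beta>0$, and put $\bar f:=\sum_z q[s](z)f(z)$. Then $\|sf^\beta\|\ge\|s\|\bar f^{\beta}$ if $\tau\le\beta$. The reverse inequality holds if $\tau\ge\beta$.*

*Proof.* For $\tau>0$, we have $\|sf^\beta\|/\|s\|=\big(\sum_z q[s](z)f(z)^{\beta/\tau}\big)^\tau$, and Jensen's inequality gives both claims. For $\tau=0$, some maximizer $z$ of $s$ has $f(z)\ge\bar f$. □

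Taking $\beta=\lambda$ gives

$$\frac{\mu[s_t^+](z)}{\mu_t(z)}\le\frac{p_{\mathrm A}(A_t\mid z)}{\bar p_{\mathrm A,t}(A_t)}\quad\text{if }\tau\le\lambda,\qquad\text{with the reverse inequality if }\tau\ge\lambda. \tag{1}$$

**Lemma C.2** (Contraction). *Let $Y_t\ge0$ be a function of $H_t$, and let $\nu\ge t_0$ be a stopping time. Suppose $\mathbb E[Y_{t+1}\mid H_t]\le\rho Y_t$ on $\{t_0\le t<\nu\}$, where $\rho<1$. Given $H_{t_0}$, the probability that $Y_t\ge b$ for some finite $t\in[t_0,\nu]$ is at most $Y_{t_0}/b$. Moreover, $Y_t\to0$ almost surely on $\{\nu=\infty\}$.*

*Proof.* The first claim is the maximal inequality for the nonnegative supermartingale $Y_{t\wedge\nu}$. The second holds because $\mathbb E[Y_t\mathbf 1\{t<\nu\}\mid H_{t_0}]\le\rho^{t-t_0}Y_{t_0}$ is summable. □

### C.2 Proof of Theorem 3.1

**Step 1: Change of measure.** Put $\bar p_{\mathrm U,t}:=\sum_z q[s_{t-1}^+](z)\,p_{\mathrm U,t}(\cdot\mid z)$. Let $\mathbb Q$ be the law of $H_T$ under which, given the past, each shard is drawn from $\bar p_{\mathrm U,t}$ and each response from $\bar p_{\mathrm A,t}$. Define

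$$y(z):=\pi(z)\prod_{t=1}^T\frac{p_{\mathrm U,t}(U_t\mid z)}{\bar p_{\mathrm U,t}(U_t)},\qquad x(z):=\prod_{t=1}^{T-1}\frac{p_{\mathrm A}(A_t\mid z)}{\bar p_{\mathrm A,t}(A_t)}.$$

Responses have the same conditional laws under $\mathbb P_z$ and $\mathbb Q$. Hence $\pi(z)\,d\mathbb P_z=y(z)\,d\mathbb Q$ on $H_T$, and

$$\bar a_T=\mathbb E_{\mathbb Q}\sum_z q_T(z)\,y(z).$$

Each factor of $x(z)$ has conditional mean one, so $\mathbb E_{\mathbb Q}\,x(z)=1$.

**Step 2: A pathwise bound.** Apply Lem. C.1 with $\beta=1$ at each shard and with $\beta=\lambda$ at each response. Since $\tau\le\min\{1,\lambda\}$,

$$\|s_T\|\ge\|\pi\|\prod_{t\le T}\bar p_{\mathrm U,t}(U_t)\prod_{t<T}\bar p_{\mathrm A,t}(A_t)^\lambda .$$

Whenever $q_T(z)>0$, we have $s_T(z)=q_T(z)^\tau\|s_T\|$, including when $\tau=0$. For such $z$, dividing by the two products gives

$$y(z)\,x(z)^\lambda\ge\|\pi\|\,q_T(z)^\tau .$$

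**Step 3: Averaging.** Sums below range over $z$ with $q_T(z)>0$. Apply Jensen's inequality to $u\mapsto u^{-\lambda}$, under the joint law of $H_T\sim\mathbb Q$ and $z\sim q_T$:

$$\begin{aligned}\bar a_T&\ge\|\pi\|\;\mathbb E_{\mathbb Q}\sum_z q_T(z)\Big(q_T(z)^{-\tau/\lambda}x(z)\Big)^{-\lambda}\\&\ge\|\pi\|\Big(\mathbb E_{\mathbb Q}\sum_z q_T(z)^{1-\tau/\lambda}\,x(z)\Big)^{-\lambda}\ \ge\ \|\pi\|\,K^{-\lambda}.\end{aligned}$$

The last step uses $q_T(z)^{1-\tau/\lambda}\le1$. Finally, $\|\pi\|\ge K^{\tau-1}$ for $\tau\le1$ by the power-mean inequality, and $\|\pi\|=\max_z\pi(z)$ for $\tau=0$. □

### C.3 Proof of Theorem 3.2

Fix $z$ and work under $\mathbb P_z$. By Eq. (1), a response does not decrease $\mu[\cdot](z)$ in conditional expectation. The shard $U_t$ multiplies it by $W^{-\tau/\lambda}$, where

$$W:=\sum_v q[s_{t-1}^+](v)\left(\frac{p_{\mathrm U,t}(U_t\mid v)}{p_{\mathrm U,t}(U_t\mid z)}\right)^{1/\tau}.$$

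Each likelihood ratio has conditional mean one, and $1/\tau\le1$. Thus $W$ has conditional mean at most one, and $W^{-\tau/\lambda}$ has conditional mean at least one by Jensen's inequality. It follows that

$$a_T(z)=\mathbb E_z\,q_T(z)\ge\mathbb E_z\,\mu_T(z)\ge\mu[\pi](z)=q_0(z)^{\tau/\lambda}.$$

The vectors $\pi$ and $q_0$ are ordered alike. Chebyshev's sum inequality and convexity give $\bar a_T\ge K^{-1}\sum_z q_0(z)^{\tau/\lambda}\ge K^{-\tau/\lambda}$. □

## D PROOFS FOR SECTION 4

### D.1 From skeletons to regular instances

It is convenient to design examples with zero probabilities and perturb them afterwards. A *skeleton* is an instance on finite alphabets in which every shard except possibly $U_2$ is constant, and each value of $U_2$ has positive probability under every intent. Its response channel is arbitrary.

An intent $z$ is *$\varepsilon$-discarded* if $\mu_t(z)<\varepsilon^2$ at some turn $t\ge2$. When $\tau=0$, we also require that each of $s_2,\dots,s_t$ has a unique maximizer.

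A *hint of strength $\omega$* is a variable $V\in\mathbb Z$ with $\mathbb P_z(V=v)\propto e^{\omega\mathbf 1\{v=z\}}$. Its likelihood ratios are at most $e^\omega$, and it distinguishes every pair of intents when $\omega>0$.

**Lemma D.1** (Perturbation). *Let $0\le\tau\le\lambda$ and $0<\varepsilon<1/2$. For every skeleton there is a regular instance with the same prior, a constant first shard, and $\lambda c>\overline\kappa$, such that for every $z$,*

$$\limsup_{T\to\infty}a_T(z)\le\mathbb P_z^{\rm skeleton}(z\text{ is not }\varepsilon\text{-discarded})+3\varepsilon .$$

*Proof.* **Step 1: The perturbed instance.** Let $\zeta>0$ be small and put $\xi:=e^{-1/\zeta^2}$. Add a new response symbol $\sigma_z$ for each intent $z$. Replace the response law under $z$ by

$$(1-\zeta-\xi)\,p_{\mathrm A}(\cdot\mid z)+\zeta\,\delta_{\sigma_z}+\xi\,\mathrm{Unif},$$

where $\delta_{\sigma_z}$ is a point mass and $\mathrm{Unif}$ is uniform on the enlarged alphabet. Append an independent hint of strength $\lambda\zeta^2$ to every shard from turn two on.

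All probabilities are now positive and only finitely many channels occur, so $M<\infty$. The hints give $\underline\kappa>0$, and $\overline\kappa$ stays bounded as $\zeta\to0$. The symbol $\sigma_z$ has probability at least $\zeta$ under $z$ and at most $\xi$ under any other intent. By the log-sum inequality we may take $c=\zeta\log(\zeta/\xi)-1$, which tends to infinity. For small $\zeta$, the instance is therefore regular and $\lambda c>\overline\kappa$.

**Step 2: A discarded intent rarely returns.** Work in the perturbed instance. Suppose $t\ge2$ and $\mu_t(z)<1/4$. Then $q_t(z)<1/4$, so $\bar p_{\mathrm A,t}(\sigma_z)\le\zeta/4+\xi\le4\zeta/9$ for small $\zeta$. Keeping only the term $a=\sigma_z$ in the sum of squares,

$$\sum_a\sqrt{p_{\mathrm A}(a\mid z)\,\bar p_{\mathrm A,t}(a)}=1-\frac12\sum_a\Big(\sqrt{p_{\mathrm A}(a\mid z)}-\sqrt{\bar p_{\mathrm A,t}(a)}\Big)^2\le1-\frac{\zeta}{18}.$$

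The next shard carries only a hint, which multiplies $\mu[\cdot](z)$ by at most $e^{\zeta^2}$. Eq. (1) now yields

$$\mathbb E_z\big[\sqrt{\mu_{t+1}(z)}\mid H_t\big]\le e^{\zeta^2/2}(1-\zeta/18)\sqrt{\mu_t(z)},$$

and the factor is below one for small $\zeta$.

Suppose $\mu_{t_0}(z)<\varepsilon^2$ with $t_0\ge2$. Apply Lem. C.2 to $\sqrt{\mu_t(z)}$, stopped when it reaches $1/2$. With conditional probability at least $1-2\varepsilon$, we have $q_t(z)\le\mu_t(z)\to0$.

**Step 3: Comparison with the skeleton.** Consider the positive-probability skeleton histories that end at the first turn at which $z$ is discarded. They describe disjoint events. Choose finitely many that cover all but $\varepsilon/2$ of the probability that $z$ is discarded.

Fix one of them, together with any values of the hints. As $\zeta\to0$, the perturbed score vectors along it converge, up to a common scalar, to the nonzero skeleton vectors. The map $\mu[\cdot]$ is continuous, and so is $q[\cdot]$ for $\tau>0$. For $\tau=0$, the map $q[\cdot]$ is locally constant at a vector with a unique maximizer, and $s_1$ is not perturbed.

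Hence the probability of each chosen history, summed over the hints, converges to its skeleton probability, and $\mu_t(z)<\varepsilon^2$ still holds at its end. For small $\zeta$, we lose at most a further $\varepsilon/2$, simultaneously for all $z$. By Step 2, $q_t(z)\to0$ with probability at least $\mathbb P_z^{\rm skeleton}(z\text{ is }\varepsilon\text{-discarded})-3\varepsilon$. Since $a_T(z)=\mathbb E_z\,q_T(z)$, bounded convergence finishes the proof. □

### D.2 Proof of Theorem 4.1

**Step 1: The skeleton.** We may assume $\varepsilon<1$. Put $n:=\lfloor K/2\rfloor-1\ge2$, $\theta:=n^{-\lambda}$ and $\theta':=\theta(1-\theta)$. Take a uniform prior on $\mathbb Z=B_0\sqcup B_1\sqcup\{g_0,g_1\}$, where $|B_0|,|B_1|\ge n$.

The second shard is a bit. It equals $j$ with probability $1-\theta$ under each intent in $B_j$, and with probability $1-\theta'$ under $g_j$.

Under every intent, the response is blank with probability $1-\varepsilon/4$. Otherwise, an intent in $B_0\cup B_1$ outputs its own name, and $g_j$ outputs a uniformly random element of $B_{1-j}$. Blanks do not change score ratios.

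**Step 2: The trajectory.** Suppose $A_1$ is blank and $U_2=j$. Up to a common factor, $s_2$ equals

$$1-\theta'\text{ at }g_j,\qquad 1-\theta\text{ on }B_j,\qquad\theta\text{ on }B_{1-j},\qquad\theta'\text{ at }g_{1-j}.$$

Since $\theta'<\min\{\theta,1-\theta\}$, the unique maximizer is $g_j$. It remains so until the first non-blank response, which is a uniformly random $w\in B_{1-j}$.

After that response, only $w$ and $g_j$ have nonzero scores, and

$$\frac{s_t(w)}{s_t(g_j)}=\frac{\theta\,|B_{1-j}|^\lambda}{1-\theta'}>1 .$$

Thus $w$ is the unique maximizer. Every later non-blank response is $w$ and multiplies this ratio by $|B_{1-j}|^\lambda>1$. Almost surely, every intent other than $w$ is $(\varepsilon/4)$-discarded.

**Step 3: Accuracy.** If the true intent is vague, it differs from $w$. If it is $z\in B_i$, then $w=z$ requires $U_2=1-i$, which has probability $\theta$, and a guess that has probability at most $1/n$. Allowing for a non-blank $A_1$, the true intent escapes being discarded with probability at most $n^{-1-\lambda}+\varepsilon/4$.

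Apply Lem. D.1 with $\varepsilon/4$. The resulting instance is balanced, and $\lambda\alpha_{\rm err}\ge\lambda c>\overline\kappa$. The bounds on $\mathcal A(K,\lambda,0)$ follow by letting $\varepsilon\to0$ and using Thm. 3.1. □

### D.3 Proof of Proposition 4.2

**Step 1: The instances.** Write $K=2n+16$ and $G:=\lambda\log(n/2)$. *Side* $j\in\{0,1\}$ consists of a set $B_j$ of $n$ specific intents and eight vague intents $g_{j,1},\dots,g_{j,8}$. A *full shard* has three independent parts:

- A bit $J$ equals the side of the true intent with probability $1-\theta$.
- An index $I\in\{1,\dots,8\}$ is uniform under specific intents. Under $g_{j,i}$, it equals $i$ with probability $1/2$ and each other value with probability $1/14$.
- A vector $F\in\{0,1\}^{\mathbb Z}$ has independent fair coordinates, except that the coordinate of the true intent is $1$ with probability $2/3$.

For (a), take $\theta:=28e^{-G}$, let $U_1$ be full, and let later shards contain only $F$. For (b), take $\theta:=14e^{-G/2}$ and let all shards be full. Assume $K$ is large enough that $\theta\le1/5$ and $G\ge2\log2$.

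The likelihood ratios of $I$ and $F$ are at most $7$ and $2$, and those of $J$ are below $1/\theta$. In both instances, for $t\ge2$, the shards $U_{1:t}$ therefore change any log-score difference by less than $tG/2$.

Between any two intents, $F$ has Bhattacharyya coefficient $(\sqrt{1/3}+\sqrt{1/6})^2<0.98$. Markov's inequality for the square root of the likelihood ratio and a union bound give the single-turn claim.

Each response is independently *noisy* with probability $\xi:=K^{-2-\lambda}$. A noisy response under $z$ equals $a\in\mathbb Z$ with probability $(1+\mathbf 1\{a=z\})/(K+1)$. Otherwise the response is *clean*: a specific intent outputs its name, and $g_{j,i}$ outputs a uniform element of $B_{1-j}$. These laws are distinct, and their log-likelihood ratios are at most $M_A:=\log((K+1)/\xi)$. So both instances are regular with $M=O(\log K)$. For specific $w$ and any $v\ne w$,

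$$\frac{p_{\mathrm A}(w\mid w)}{p_{\mathrm A}(w\mid v)}\ge\frac{1-\xi}{1/n+\xi}\ge\frac n2 .$$

**Step 2: Few responses are noisy.** Let $b_t$ count the noisy responses before turn $t$, and put $D:=\lceil4+2\lambda M_A/G\rceil=O(1)$. Let $E$ be the event that $Db_t\le t$ for all $t$. If $E$ fails, then for some $b\ge1$ at least $b$ of the first $Db$ responses are noisy. Hence

$$\mathbb P_z(E^c)\le\sum_{b\ge1}\binom{Db}{b}\xi^b\le\sum_{b\ge1}(eD\xi)^b=O(\xi).$$

**Step 3: Lock-in.** The pair $(J_1,I_1)$ in the first shard favors $g_{J_1,I_1}$ over every other intent by a factor of at least $4$, and $F$ offsets at most a factor $2$. Thus $\hat z_1=g_{J_1,I_1}$. On $E$, the first response is clean, and we call it $w\in B_{1-J_1}$.

We show by induction that on $E$, $\hat z_t=w$ for all $t\ge2$. If this holds at turns $2,\dots,t-1$, then all clean responses before turn $t$ equal $w$. For $v\ne w$,

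$$\log\frac{s_t(w)}{s_t(v)}>(t-1-b_t)G-b_t\lambda M_A-\frac{tG}2=\Big(\frac t2-1\Big)G-b_t(G+\lambda M_A)\ge0 .$$

The last inequality is immediate if $b_t=0$, and follows from $t\ge Db_t$ otherwise.

A clean first response names the true intent with probability at most $\theta/n$. Therefore $a_T(z)\le\theta/n+O(\xi)$ for all $T\ge2$, which gives both bounds. □

## E PROOFS FOR SECTION 5

Throughout this appendix, $\eta:=\lambda/\tau$ when $\tau>0$, and $K$ is sufficiently large in the constructions.

### E.1 Proof of Theorem 5.1

**Step 1: The instance.** Put

$$p:=e^{-\sqrt{\log K}},\qquad\theta:=e^{-\log^2K},\qquad N:=\lceil\log^3K\rceil,\qquad n:=\lfloor K/2\rfloor-1 .$$

Take a uniform prior on $B_0\sqcup B_1\sqcup\{g_0,g_1\}$ with $|B_0|,|B_1|\ge n$. *Side* $j$ is $B_j\cup\{g_j\}$.

A response consists of independent bits. The *side bit* equals the side of the generating intent with probability $1-p$. For each $v\in B_0\cup B_1$, a *flag* is on with probability $1/2$ if the generating intent is $v$, and with probability $p$ otherwise.

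The first shard is constant. Every later shard contains a hint of strength $\omega:=\tau/N$. The second shard also contains an independent bit $J$, which equals $j$ with probability $1-\theta$ under the intents in $B_j\cup\{g_{1-j}\}$. All probabilities are positive and the response laws are distinct, so the instance is balanced.

Write $R_t(v,u):=(s_t(v)/s_t(u))^{1/\tau}$, so that $q_t(v)=R_t(v,u)\,q_t(u)\le R_t(v,u)$. We will use the following estimate twice. Suppose responses are divided into *hits* and *misses*, with $p_{\mathrm A}(a\mid v)/p_{\mathrm A}(a\mid u)$ at most $1/p$ on hits and at most $3/5$ on misses. At any turn $t\ge2$ at which a hit has conditional probability at most $3p$, the variable $Y_t:=R_t(v,u)^{1/(2\eta)}$ satisfies

$$\mathbb E[Y_{t+1}\mid H_t]\le e^{\omega/(2\lambda)}\big(3\sqrt p+\sqrt{3/5}\big)Y_t\le0.9\,Y_t. \tag{2}$$

Fix the true intent $z$, and let $j$ be such that $z\in B_j\cup\{g_{1-j}\}$. Except with probability $\theta$, we have $J=j$. Condition on any such $H_2$.

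**Step 2: The intents in $B_{1-j}$ stay negligible.** For $v\in B_{1-j}$,

$$R_2(v,g_{1-j})\le(2\theta e^\omega p^{-\lambda})^{1/\tau}=e^{-\Omega(\log^2K)}.$$

Let $\nu$ be the first turn $t\ge2$ at which $R_t(v,g_{1-j})>1/K$ for some such $v$. The response likelihood ratio of $v$ to $g_{1-j}$ is $1/(2p)$ if flag $v$ is on, and $1/(2(1-p))\le3/5$ otherwise. Before $\nu$, that flag is on with conditional probability at most $p+1/K\le3p$. Eq. (2), Lem. C.2 and a union bound give

$$\mathbb P_z(\nu<\infty\mid H_2)\le e^{-\Omega(\log^2K)}.$$

Before $\nu$, side $1-j$ has total $q_t$-probability at most $2q_t(g_{1-j})$.

**Step 3: The truth rarely gains early support.** If $z\in B_j$, call a response a hit when flag $z$ is on. If $z=g_{1-j}$, call it a hit when the side bit is $1-j$. In both cases:

1. For each $v\in B_j$, the response likelihood ratio of $z$ to $v$ is at most $2/p$ on hits and at most $1$ on misses.
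2. The response likelihood ratio of $z$ to $g_j$ is at most $1/p$ on hits and at most $3/5$ on misses.
3. For $2\le t<\nu$, a hit has conditional probability at most $p+2q_t(z)$.

For the first two facts, note that the likelihood ratio to $g_j$ is $1/(2p)$ or $1/(2(1-p))$ for an intent in $B_j$, and is $(1-p)/p$ or $p/(1-p)$ for $g_{1-j}$. The third fact uses Step 2.

Let $k_t$ count the hits among $A_2,\dots,A_{t-1}$. The bit $J$ does not distinguish $z$ from the intents in $B_j$, and the hints up to turn $N$ change any $R_t$ by a factor of at most $e$. Apply the first fact, counting $A_1$ as a hit, and sum over $v\in B_j$. This gives

$$q_t(z)\le\frac en\,(2/p)^{\eta(k_t+1)}\qquad(2\le t\le N).$$

Let $k$ be the least integer with $e(2/p)^{\eta(k+1)}>np$. Then $1\le k=O(\sqrt{\log K})$. While $k_t<k$ and $2\le t<\min\{N,\nu\}$, we have $q_t(z)\le p$, so a hit has conditional probability at most $3p$. A union bound over the turns of the first $k$ hits gives

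$$\mathbb P_z(k_N\ge k,\ \nu=\infty\mid H_2)\le(3Np)^k\le(6N)^k\,\frac2p\Big(\frac e{np}\Big)^{1/\eta}=K^{-1/\eta+o(1)}.$$

**Step 4: Without early support, the truth is lost.** Suppose $k_N<k$ and $\nu>N$. At most $k$ of the first $N-1$ responses are hits. By the second fact,

$$\frac{s_N(z)}{s_N(g_j)}\le\theta^{-1}e^\tau\Big(p^{-k}(3/5)^{N-1-k}\Big)^\lambda=e^{-\Omega(\log^3K)}.$$

From turn $N$ on, Eq. (2) applies to the pair $(z,g_j)$ as long as $R_t(z,g_j)\le p$ and $t<\nu$. By Lem. C.2, outside an event of probability $e^{-\Omega(\log^3K)}$, either $\nu<\infty$ or $q_t(z)\le R_t(z,g_j)\to0$.

Adding the exceptional probabilities, $q_t(z)\to0$ except with probability $K^{-1/\eta+o(1)}$, uniformly in $z$. Bounded convergence finishes the proof. □

### E.2 Proof of Theorem 5.2

Here $\eta>1$. Put $\varepsilon:=K^{-1-\lambda}$ and $n:=\lceil\log_2(1/\varepsilon)\rceil$.

**Step 1: A block of traps.** A *block* contains at most $K$ intents: some vague intents, and specific intents $(i,l)$ with *class* $i\le n$ and *label* $l\le L$, where $L\ge2$. A response consists of a tag and a label. Under every intent, the tag is $i\in\{1,\dots,n\}$ with probability proportional to $\delta^i$. The label is uniform on $\{1,\dots,L\}$, except that intent $(i,l)$ outputs $l$ whenever the tag is $i$.

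Choose $N$ with $L^{-(N-1)}<\varepsilon^2$, and set $\delta:=\varepsilon/(nN)$ and $\phi:=4KL^{-\eta}$. Call $s_t(z)^{1/\tau}$, up to a common scalar, the *weight* of $z$.

*Claim.* Suppose all weights start at most $1$, all specific intents start with weight at least $\phi$, and no informative shards arrive. With probability at least $1-2\varepsilon$, there is a specific intent, the *winner*, such that every other intent is $\varepsilon$-discarded.

The tags are i.i.d. and can be drawn in advance. A tag that is at least $i$ exceeds $i$ with probability at most $\delta$. So, except with probability $nN\delta=\varepsilon$, for every $i$ the first $N$ tags that are at least $i$ all equal $i$. Fix such a tag sequence, and call those $N$ responses *round $i$*. The rounds occur in order. A round *succeeds* if all its labels agree. Otherwise every intent in its class receives weight zero.

Normalize response likelihoods so that a uniformly drawn label has likelihood one. Suppose rounds $1,\dots,i-1$ have failed. Through the end of round $i$, the vague intents and the later classes keep their initial weights, which total at most $K$. Responses with smaller tags change no remaining weight.

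After $k\ge1$ equal labels $l$ in round $i$, intent $(i,l)$ has weight at least $\phi L^{k\eta}$, and the rest of its class has weight zero. Hence

$$1-q_t\big((i,l)\big)\le\frac K{\phi L^{k\eta}}=\frac14L^{-(k-1)\eta}. \tag{3}$$

The next label of the round can differ only if another intent is selected. The round therefore fails with conditional probability at most $\frac14\sum_{k\ge1}2^{-(k-1)}=\frac12$. All rounds fail with probability at most $2^{-n}\le\varepsilon$.

At the end of the first successful round, Eq. (3) with $k=N$ gives $\mu_t(v)=q_t(v)^{1/\eta}<\varepsilon^2$ for every $v\ne(i,l)$. This proves the claim.

**Step 2: Part (a).** Use one block with $K$ intents and $L:=\lfloor K/(2n)\rfloor$. At least $K/2$ intents are vague, and $\phi\le1$ because $\eta>1$. Let the prior be proportional to $1$ on vague intents and to $\phi^\tau$ on specific intents, and let all shards be constant.

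The claim applies to this skeleton, whose trajectory is independent of $z^\star\sim\pi$. The winner has prior probability at most $2\phi^\tau/K$. Averaging Lem. D.1 over the prior gives a regular instance with

$$\limsup_T\bar a_T\le\frac{2\phi^\tau}K+5\varepsilon=O\big(K^{\tau-1-\lambda}\log^\lambda K\big).$$

**Step 3: Part (b).** Fix $\chi\in(1/\eta,1)$ and put $L:=\lceil K^\chi\rceil$. Both $\phi$ and $nL/K$ are polynomially small in $K$. Split the intents into two blocks $j\in\{0,1\}$. Block $j$ has a set $B_j$ of $nL$ specific intents and a set $\mathcal G_j$ of at least $K/3$ vague intents.

Take a uniform prior. The only non-constant shard is a bit $U_2$, which equals $j$ with probability $1/(1+\phi^\tau)$ under the intents in $\mathcal G_j\cup B_{1-j}$. A response is blank with probability $1-\varepsilon$. Otherwise it reports the block of the generating intent, together with a tag and a label as in Step 1.

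Suppose $A_1$ is blank and $U_2=j$. The weights are then $1$ on $\mathcal G_j\cup B_{1-j}$ and $\phi$ elsewhere. The first non-blank response eliminates one block. The surviving block is $1-j$ with probability at most $3(nL/K+\phi)$. Conditional on which block survives, the non-blank responses evolve as in Step 1, and the claim applies in either case.

Given $U_2=j$, the trajectory is independent of $z^\star$. Every intent has posterior probability at most $3/K$, and those in $B_j$ have posterior probability at most $3\phi^\tau/K$. Lem. D.1 therefore gives a balanced instance with

$$\limsup_T\bar a_T\le\frac3K\Big(\phi^\tau+\frac{3nL}K+3\phi\Big)+6\varepsilon=O(K^{-1-d})$$

for some $d>0$. □

### E.3 Proofs of Corollaries 5.3 and 5.4

The lower bounds in Cor. 5.3 are Thms. 3.1 and 3.2. For $\tau\ne\lambda$, the upper bounds are Thms. 4.1, 5.1 and 5.2(a). For $\tau=\lambda$, take the skeleton with a uniform prior and constant shards in which every response names its generating intent. The first response discards all intents except a uniformly random one. Lem. D.1 then gives $\mathcal A(K,\lambda,\lambda)\le1/K$.

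For Cor. 5.4, let $\tau=\lambda$. Then $\bar a_T\ge1/K$ on every regular instance, by Thm. 3.1 if $\lambda\le1$ and by Thm. 3.2 if $\lambda\ge1$. If $\tau\ne\lambda$, one of Thms. 4.1, 5.1 and 5.2(b) gives a balanced instance with $\limsup_T\bar a_T<1/K$ for large $K$. □

## F PROOF FOR SECTION 6

*Proof of Corollary 6.1.* Draw $z^\star\sim\pi$, and let $\pi'$ be its posterior given $U_{1:r+1}$. Conditional on those shards, the conversation from turn $r+1$ on is a regular instance with prior $\pi'$ and a constant first shard. By Thm. 3.1, its average accuracy is at least $K^{-\lambda}\max_z\pi'(z)$. Taking expectations finishes the proof, since $\mathbb E\max_z\pi'(z)=\bar a_{r+1}^{\rm single}$. □
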